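# Projection Robust Wasserstein Distance and Inequalities between Projected Transport Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared projection robust Wasserstein (PRW) distance $\mathcal P_k^2$ is the maximum, over $k$-dimensional subspaces $E$, of the cost $f(E)$ of transporting one projected measure to the other. We ask which functions $f$ and which sequences $(\mathcal P_1^2,\dots,\mathcal P_d^2)$ can occur. On subspaces of dimension at least two, we prove that an elementary family of superadditivity inequalities is the only constraint on $f$, up to uniform approximation. In large dimension this becomes false once lines are included: one-dimensional projections obey a further, dimension-free linear inequality. We also determine the possible sequences exactly. Every positive nondecreasing sequence occurs. For discrete or absolutely continuous measures, the nonzero sequences that occur are precisely the positive ones that increase strictly until they become constant.

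## 1 Introduction

Optimal transport (OT) between high-dimensional distributions is often studied through low-dimensional projections. For probability measures $\mu,\nu$ on $\mathbb R^d$ and a subspace $E$, let
$$f(E)=\mathcal W_2^2(P_{E\#}\mu,P_{E\#}\nu).$$
The squared sliced Wasserstein distance averages $f$ over lines. The squared PRW distance $\mathcal P_k^2$ of Paty and Cuturi [2019] and Niles-Weed and Rigollet [2022] maximizes $f$ over subspaces of dimension $k$.

**The shape of the objective.** Lin et al. [2020] proved that the PRW objective is weakly concave and designed Riemannian algorithms for it, which Huang et al. [2021] and Jiang and Liu [2023] later accelerated. Lin et al. attribute their guarantees to the special structure of the problem. They also observe experimentally that $k\mapsto\mathcal P_k^2$ is concave and flattens at the dimension of the signal. Concavity is a theorem for the convex relaxation of PRW, the subspace robust Wasserstein distance [Paty and Cuturi, 2019, Proposition 3], and they note that its proof is hard to adapt. These observations lead to an inverse problem. *What are all the constraints satisfied by the objective $f$, and by the sequence of its maxima?*

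**Known constraints.** The cost $f$ is superadditive on orthogonal subspaces, and $f(\mathbb R^d)$ is at least $d$ times the average of $f$ over lines. Both facts are instances of what we call the *frame inequalities*:
$$\sum_j t_jP_{E_j}\preceq P_E,\quad t_j\ge0\qquad\Longrightarrow\qquad\sum_j t_jf(E_j)\le f(E).\tag{1.1}$$
In the other direction, $\mathcal W_2/\mathcal P_1$ is unbounded; see Bayraktar and Guo [2021], Kitagawa and Takatsu [2023] and Park and Slepčev [2023]. This already shows that $0,\mathcal P_1^2,\dots,\mathcal P_d^2$ need not be concave. For measures on a ball, sharp Hölder comparisons of $\mathcal W_1$ with its sliced and max-sliced versions are now known [Carlier et al., 2025; Niles-Weed and Shkrob, 2026]. Such results compare two numbers attached to a pair of measures. To our knowledge, neither the set of objectives nor the set of sequences has been described.

**Contribution:** We prove the following.

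1. On subspaces of dimension at least two, the frame inequalities are complete. Every nonnegative continuous function satisfying them is a uniform limit of objectives of point clouds. For one fixed $k<d$, including $k=1$, every nonnegative continuous function is such a limit (Theorem 3.5).

2. When lines and larger subspaces are considered together, the frame inequalities are incomplete in large dimension. We prove a new linear inequality with an absolute constant, and show that it does not follow from (1.1) (Theorem 4.3). It plays a role similar to that of the non-Shannon entropy inequality of Zhang and Yeung [1998].

3. We characterize the sequences $(\mathcal P_k^2)_{k\le d}$ exactly (Theorems 5.3 and 5.4). For general measures, flat stretches and jumps can alternate in any pattern. If one measure is discrete or has a density, a single equality $\mathcal P_k=\mathcal P_{k+1}$ forces $\mathcal P_k=\mathcal W_2$, and this is the only additional restriction.

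**Organization.** Section 2 collects definitions and elementary facts. Sections 3, 4 and 5 prove the three results in order and can be read independently. Section 6 states what remains open.

**Notation.** We write $\mathcal G_k$ for the Grassmannian of $k$-dimensional subspaces of $\mathbb R^d$, and set $\mathcal G=\bigcup_{k\ge1}\mathcal G_k$ and $\mathcal G_{\ge2}=\bigcup_{k\ge2}\mathcal G_k$. The orthogonal projector onto $E$ is $P_E$, and $\preceq$ is the semidefinite order. For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The set of couplings is $\Pi(\mu,\nu)$. The positive and negative parts of a signed measure $\sigma$ are $\sigma_\pm$.

## 2 Projected Transport Costs

### 2.1 Objectives and profiles

A *pair* consists of two positive measures on $\mathbb R^d$ with finite second moments and the same finite, nonzero mass.

**Definition 2.1.** The *objective* of a pair $(\mu,\nu)$ is
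$$f_{\mu,\nu}(E)=\min_{\pi\in\Pi(\mu,\nu)}\langle P_E,V_\pi\rangle,\qquad V_\pi=\int(x-y)(x-y)^\top d\pi(x,y).$$
Its *profile* is $(\mathcal P_1^2,\dots,\mathcal P_d^2)$, where $\mathcal P_k^2=\max_{\mathcal G_k}f_{\mu,\nu}$.

Couplings of the projections lift to couplings of $\mu$ and $\nu$, so this agrees with the function in the introduction. Allowing an arbitrary mass $m$ is only a convenience, since dividing the measures by $m$ and dilating space by $\sqrt m$ leaves the objective unchanged. Objectives are continuous on $\mathcal G$ and satisfy
$$f_{\mu+\mu',\nu+\nu'}\le f_{\mu,\nu}+f_{\mu',\nu'}.\tag{2.1}$$
For pairs of the same mass, the triangle inequality gives
$$\big|f_{\mu,\nu}^{1/2}-f_{\mu',\nu'}^{1/2}\big|\le\mathcal W_2(\mu,\mu')+\mathcal W_2(\nu,\nu').\tag{2.2}$$

### 2.2 Attainable functions

**Definition 2.2.** Let $\mathcal H\subseteq\mathcal G$ be compact. A function $g$ on $\mathcal H$ is *attainable* if, for every $\epsilon>0$, there are $n$ and uniform probability measures $\mu,\nu$ on $n$ points each with $|f_{\mu,\nu}-g|\le\epsilon$ on $\mathcal H$.

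Let $\mathcal F$ be the uniform closure of the set of all objectives on $\mathcal G$. By (2.2), every member of $\mathcal F$ is attainable.

Any function of the form $g(E)=\inf_i\langle P_E,V_i\rangle$ with $V_i\succeq0$ satisfies (1.1), because $\langle P_E,V_i\rangle\ge\sum_jt_j\langle P_{E_j},V_i\rangle\ge\sum_jt_jg(E_j)$ for every $i$. Hence attainable functions are continuous, nonnegative and satisfy (1.1).

## 3 Frame Inequalities meet Shortest Paths

A finely sampled curve that belongs to both measures acts as a wire: mass can be relayed along it at negligible quadratic cost. Andoni et al. [2018] used such wires to embed snowflaked metrics in the Wasserstein space over $\mathbb R^3$. We arrange wires so as to control all projections at once. Throughout this section $d\ge2$.

### 3.1 Technical lemmas

The first lemma lets us add objectives, although any two pieces of a measure collide in some projection.

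**Lemma 3.1.** *The set $\mathcal F$ is a closed convex cone. In particular, it contains the integral of any compactly parametrized continuous family of its members against a finite positive measure.*

*Proof.* Scaling masses scales objectives. It therefore suffices to approximate $f_1+f_2$, where $f_1,f_2$ come from pairs supported in the ball of radius $R$ about the origin.

Choose generic points $p_1,\dots,p_{2M}\in\mathbb R^d$. For every forest with $d$ edges on the indices, the $d$ differences along its edges are linearly independent. Indeed, these differences can be prescribed freely, so their determinant is a nonzero polynomial. After dilating the points, we may assume that for every such forest and every unit vector $u$, some edge has $|u^\top(p_i-p_j)|\ge4R$.

Place copies of the first pair at $p_1,\dots,p_M$ and copies of the second at the other points, each with weight $1/M$. Let $f$ be the objective of the sum. By (2.1), $f\le f_1+f_2$.

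Fix $E$, and join $i$ to $j$ when $\|P_E(p_i-p_j)\|<4R$. This graph contains no forest with $d$ edges, so fewer than $2d$ of its vertices are non-isolated. After projection, an isolated copy has diameter at most $2R$ and lies at distance at least $2R$ from all other copies. In any plan, the mass leaving this copy equals the mass entering it. Redirecting the departing mass to those targets inside the copy does not increase its cost. Thus the mass starting in the copy pays at least the objective of the copy. Summing over isolated copies gives
$$f\ge f_1+f_2-\frac{2d}{M}\max\{\|f_1\|_\infty,\|f_2\|_\infty\}.$$
Let $M\to\infty$. $\square$

**Lemma 3.2.** *Let $p_0,\dots,p_N\in\mathbb R^d$, not necessarily distinct, and set $\mu=\sum_{i\ne N}\delta_{p_i}$ and $\nu=\sum_{i\ne0}\delta_{p_i}$. Then $f_{\mu,\nu}(E)$ is the length of a shortest path from the source $0$ to the sink $N$, where a step from $i$ to $j$ has length $\|P_E(p_i-p_j)\|^2$.*

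*Proof.* By Birkhoff's theorem, some optimal plan is a bijection from $\{0,\dots,N-1\}$ to $\{1,\dots,N\}$. The orbit of $0$ never repeats an index, so it is a path to $N$. Conversely, a path without repetitions extends to such a bijection by fixing the other indices. $\square$

The next lemma is the main construction.

**Lemma 3.3.** *Let $g(E)=\min_{i\le m}\langle P_E,V_i\rangle$ with $V_i\succeq0$. For every $\epsilon>0$ there is $f\in\mathcal F$ with $f\le g+\epsilon$ on $\mathcal G$ and $f\ge g-\epsilon$ on $\mathcal G_{\ge2}$.*

*Proof.* Put $q=2d$. Using each eigenvector with both signs, write
$$V_i=\sum_{j=1}^qv_{ij}v_{ij}^\top,\qquad\sum_{j=1}^qv_{ij}=0.$$
Implicit constants below depend only on these vectors.

*The ladder.* Fix unit vectors $u,u'$ and a small $s>0$. Rung $i$ is the polygonal curve that starts at $iu'$ and has the successive segments
$$u,\ sv_{i1},\ u,\ sv_{i2},\ \dots,\ sv_{iq},\ u.$$
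It ends at $iu'+(q+1)u$. Join consecutive starting points by segments to form one rail, and consecutive endpoints to form another. From the middle of each short segment $sv_{ij}$, delete a gap with displacement $s^2v_{ij}$.

The gaps cut the ladder into labelled *pieces*: one containing each rail, and $q-1$ more on each rung. Call two pieces *adjacent* if they border the same gap. The adjacency graph consists of $m$ internally disjoint paths between the two rail pieces.

Divide every remaining segment into $\lceil s^{-5}\rceil$ equal steps. Apply Lemma 3.2 to the division points, with source $u'$ and sink $u'+(q+1)u$. Let $f_{u,u'}$ be $s^{-4}$ times the resulting objective. It depends continuously on $(u,u')$. Walking inside the pieces costs $O(s^5)$, and crossing the gaps of rung $i$ costs $s^4\langle P_E,V_i\rangle$. Hence
$$f_{u,u'}\le g+O(s)\quad\text{on }\mathcal G.\tag{3.1}$$

*Absence of shortcuts.* Call $(u,u')$ *$\kappa$-good for $E$* if
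$$\|P_E(\alpha u+\beta u')\|\ge\kappa\sqrt{\alpha^2+\beta^2}\quad\text{for all }\alpha,\beta,$$
$$\operatorname{dist}(P_Ev_{ij},\mathbb RP_Eu)\ge\kappa\|P_Ev_{ij}\|\quad\text{for all }i,j.$$
We claim that $f_{u,u'}(E)\ge g(E)$ in this case, provided $s$ is small in terms of $\kappa$.

Each point of the ladder lies within $O(s)$ of its position $\alpha u+\beta u'$ at $s=0$. In the coordinates $(\alpha,\beta)$, distinct nonadjacent pieces are at distance at least $1$. Suppose that $x,y$ lie in different pieces and $\|P_E(x-y)\|\le\kappa/4$. Their coordinates are then at distance less than $1/2$. So the pieces border a common gap $(i,j)$, and $x,y$ lie on opposite sides of it within the three segments $u,sv_{ij},u$.

Up to sign, $y-x=\alpha u+\beta v_{ij}$, where either $\alpha=0$ and $\beta\ge s^2$, or $\beta\ge s/2$. For $s\le\kappa/2$, both cases give
$$\|P_E(y-x)\|\ge s^2\|P_Ev_{ij}\|.$$
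Now consider a path from source to sink. If it has a step of projected norm above $\kappa/4$, it costs more than $s^4g(E)$ for small $s$. Otherwise it induces a walk in the adjacency graph, which must traverse every gap of some rung $i$. It then costs at least $s^4\langle P_E,V_i\rangle$. This proves the claim.

*Averaging.* Let $u,u'$ be independent and uniform on the sphere. If $\dim E\ge2$, then almost surely $P_Eu$ and $P_Eu'$ are linearly independent and $P_Eu$ is parallel to no nonzero $P_Ev_{ij}$. By rotation invariance, the probability of each nontrivial condition defining goodness depends only on $\kappa$, $d$ and $\dim E$. Thus $(u,u')$ is $\kappa$-good with probability tending to one as $\kappa\to0$, uniformly over $\mathcal G_{\ge2}$.

Take $f=\mathbb Ef_{u,u'}$, which lies in $\mathcal F$ by Lemma 3.1. Choosing first $\kappa$ and then $s$ small, the claim and (3.1) give the result. $\square$

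The last lemma is a standard duality argument. For coordinate subspaces it corresponds to the description of totally balanced games as minima of additive games [Kalai and Zemel, 1982].

**Lemma 3.4.** *Let $\mathcal H\subseteq\mathcal G$ be compact, and let $g:\mathcal H\to[0,\infty)$ be continuous and satisfy (1.1) within $\mathcal H$. For every $\epsilon>0$ there are finitely many $V_i\succeq0$ with $g(E)\le\min_i\langle P_E,V_i\rangle\le g(E)+\epsilon$ on $\mathcal H$.*

*Proof.* Let $\Gamma$ be the convex cone generated by the points $(P_E,g(E))$ for $E\in\mathcal H$, the points $(uu^\top,0)$ for unit $u$, and $(0,-1)$. The generators form a compact set whose convex hull misses the origin, so $\Gamma$ is closed.

Fix $E_0\in\mathcal H$. By (1.1), the point $(P_{E_0},g(E_0)+\epsilon)$ lies outside $\Gamma$. Hence some functional $(\Omega,t)\mapsto\langle\Omega,V\rangle-\beta t$ is nonnegative on $\Gamma$ and negative at this point. The generators give $V\succeq0$ and $\beta\ge0$, and negativity then forces $\beta>0$. Normalize $\beta=1$. Then $\langle P_E,V\rangle\ge g(E)$ on $\mathcal H$, and $\langle P_E,V\rangle<g(E)+\epsilon$ near $E_0$. Finitely many such neighborhoods cover $\mathcal H$. $\square$

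### 3.2 Main results

**Theorem 3.5.** *Let $g:\mathcal H\to[0,\infty)$ be continuous.*

1. *If $\mathcal H$ is any compact subset of $\mathcal G_{\ge2}$, then $g$ is attainable if and only if it satisfies (1.1) within $\mathcal H$.*
2. *The same equivalence holds if $\mathcal H$ is the family of all nonzero coordinate subspaces.*
3. *If $\mathcal H=\mathcal G_k$ with $1\le k<d$, then $g$ is always attainable.*

*Proof.* Necessity of (1.1) was shown in Section 2.2. Part 1 follows from Lemmas 3.3 and 3.4.

For part 2, let $v_i=g(\mathbb Re_i)^{1/2}$ and $g_0(E)=g(E)-\|P_Ev\|^2$. The subtracted term is the objective of $(\delta_0,\delta_v)$. The function $g_0$ is nonnegative by (1.1), and it vanishes on coordinate lines. It also satisfies (1.1), since a semidefinite inequality between coordinate projectors can be completed to an equality by adding coordinate lines. Apply Lemmas 3.4 and 3.3 to $g_0$, noting that on lines only the upper bound is needed. Then add back the subtracted term by Lemma 3.1.

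For part 3 with $k\ge2$, a relation $\sum_jt_jP_{E_j}\preceq P_E$ within $\mathcal G_k$ with all $t_j>0$ forces $E_j=E$ and $\sum_jt_j\le1$. So (1.1) holds automatically and part 1 applies.

Finally let $k=1$. For a unit vector $v$, consider the disc $D_v=\{v+w:w\perp v,\ \|w\|\le R\}$. Apply Lemma 3.2 with source $0$, sink $v$, and a grid of mesh $h$ in $D_v$ centered at $v$. Every path must first jump to the disc, and it can then reach $v$ at cost $O(h)$. Letting $h\to0$ shows that $\Lambda_v(E)=\operatorname{dist}(0,P_ED_v)^2$ belongs to $\mathcal F$. If the line $L$ makes an angle $\theta$ with $\mathbb Rv$, then
$$\Lambda_v(L)=(\cos\theta-R\sin\theta)_+^2.$$
The integral $Z=\int\Lambda_v(L)\,dv$ over the sphere is positive and independent of $L$. By Lemma 3.1, $Z^{-1}\int g(\mathbb Rv)\Lambda_v\,dv$ belongs to $\mathcal F$. It converges uniformly to $g$ on $\mathcal G_1$ as $R\to\infty$. $\square$

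**Remark 3.6.** By part 3, PRW objectives can have local maxima near any finite set of subspaces, with nearly any prescribed positive values. Lemma 3.3 says that on $\mathcal G_{\ge2}$ they have the same closure as the max-min objectives of fair PCA. Wang et al. [2025] used a rank-one case of fair PCA to prove hardness for a kernel max-sliced distance. Our instances have many atoms and large diameter, so they do not conflict with complexity bounds that depend on these parameters.

**Remark 3.7.** Part 3 is a transport analogue of Falconer's [1986] theorem on sets with prescribed projections. Flat configurations that are visible from only a narrow range of directions also appear in Carlier et al. [2025] and Niles-Weed and Shkrob [2026].

## 4 Sorting meets the Maximal Inequality

On a line, the wires of the ladder overlap and create shortcuts. We now show that no other construction can repair this. The reason is that two matchings that move mass in orthogonal subspaces cannot both be nearly sorted along most directions.

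### 4.1 Technical lemmas

We start on the real line. An edge of a perfect matching between $s_1,\dots,s_n$ and $t_1,\dots,t_n$ is identified with the point $(s_i,t_j)\in\mathbb R^2$. The proof of (c) below uses Minty's parametrization, which also underlies the stability estimates of Li and Nochetto [2021].

**Lemma 4.1.** *Let $\varphi$ be the minimum of $\sum(s_i-t_j)^2$ over perfect matchings. There is a function $D:\mathbb R^2\to[0,\infty]$ with the following properties.*

*(a) Every perfect matching $\pi$ satisfies $2\sum_{e\in\pi}D(e)=\sum_{(s,t)\in\pi}(s-t)^2-\varphi$.*

*(b) For all points, $D(s,t)+D(s',t')\ge-(s-s')(t-t')$.*

*(c) For any perfect matchings $\pi,\pi'$ there is a bijection $M:\pi\to\pi'$ with*
$$\sum_{e\in\pi}\|e-M(e)\|^2\le16\sum_{e\in\pi\sqcup\pi'}D(e).$$

*Proof.* Choose a finite convex function $\psi$ whose subdifferential contains the edges of the sorted matching. Put $D(s,t)=\psi(s)+\psi^*(t)-st\ge0$. It vanishes on the sorted matching, which is optimal, and this gives (a). Adding $\psi(s)+\psi^*(t')\ge st'$ and $\psi(s')+\psi^*(t)\ge s't$ gives (b).

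For an edge $e=(s,t)$, let $(\tilde s,\tilde t)$ be the point on the graph of $\partial\psi$ with $\tilde s+\tilde t=s+t$. By (b),
$$(s-\tilde s)^2=(t-\tilde t)^2\le D(e).$$
List the edges of $\pi$ by increasing $s+t$. The corresponding lists of $\tilde s$ and $\tilde t$ are nondecreasing. Sorting is $1$-Lipschitz in the Euclidean norm, so the list of first coordinates of $\pi$ is within squared distance $4\sum_\pi D$ of its sorted version. The same holds for second coordinates. Thus the list of edges is within squared distance $8\sum_\pi D$ of the sorted matching. Do the same for $\pi'$, and let $M$ pair edges in the same position. $\square$

With an explicit piecewise linear $\psi$ and a fixed rule for ties, $D$ and $M$ are Borel functions of the data.

**Lemma 4.2.** *There is an absolute constant $K$ with the following property. Let $\pi,\pi'$ be perfect matchings between two lists of $n$ points in an orthogonal sum $A\oplus B$, with unit mass on each edge. Let $\varphi(u)$ be the optimal matching cost after applying $x\mapsto u^\top x$. For a standard Gaussian vector $\xi$ in $A\oplus B$, put*
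$$\Delta=\tfrac12(\operatorname{tr}V_\pi+\operatorname{tr}V_{\pi'})-\mathbb E\varphi(\xi).$$
*Then*
$$\operatorname{tr}V_\pi\le K\big(\Delta+\langle P_B,V_\pi\rangle+\langle P_A,V_{\pi'}\rangle\big).$$

*Proof.* The idea is as follows. In direction $\xi$, Lemma 4.1(c) aligns each edge of $\pi$ with an edge of $\pi'$. A small rotation of $\xi$ turns this alignment into an inversion between two edges of $\pi'$. The required angle differs from edge to edge, and a maximal function handles all angles together.

For an edge $e=(x,y)$, write $z_e=y-x$. Let $D_u(e)$ and $M_u$ be given by Lemma 4.1 for the data projected by $u$. By (a),
$$\sum_{e\in\pi\sqcup\pi'}\mathbb ED_\xi(e)=\Delta.$$
Let $\xi'$ be an independent copy of $\xi$, put $u_\theta=\xi\cos\theta+\xi'\sin\theta$, and define
$$R(e)=\sup_{0<r\le1}\frac1{2r}\int_{-r}^r\sqrt{D_{u_\theta}(e)}\,d\theta.$$
The process $(u_\theta)$ is stationary in $\theta$, and the Hardy–Littlewood maximal operator is bounded on $L^2$ of the circle. Hence, for an absolute constant $K_0$,
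$$\mathbb ER(e)^2\le K_0\,\mathbb ED_\xi(e).\tag{4.1}$$

Fix $e=(x,y)\in\pi$ and let $\ell=\|z_e\|$. Consider three edges of $\pi'$:
$$e_1=(x+c_1,\,y),\qquad e_2=(x,\,y+c_2),\qquad e_3=M_\xi(e)=(x+a,\,y+b).$$
Here $e_1$ and $e_2$ are the edges sharing an endpoint with $e$. Put $c_3=b-a$, so that $c_i=\pm(z_e-z_{e_i})$ for $i=1,2,3$. Let $T_e$ be the event that
$$|\xi^\top c_i|\ge\tfrac1{10}\|c_i\|,\quad|\xi'^\top c_i|\le10\|c_i\|\quad(i=1,2),\qquad|\xi'^\top c_3|\ge\tfrac1{10}\|c_3\|.$$
The vectors $c_1,c_2$ are deterministic and $c_3$ depends only on $\xi$. A union bound therefore gives $\mathbb P(T_e)\ge1/2$. Define
$$Z_e=\max\Big\{\|P_Bz_e\|,\ |\xi^\top a|,\ |\xi^\top b|,\ \max_{i\le3}\|P_Az_{e_i}\|,\ \max_{i\le3}R(e_i)\Big\}.$$
With $\tau=10^{-5}$, we claim that
$$Z_e\ge\tau\ell\quad\text{on }T_e.\tag{4.2}$$

Granting (4.2), we have $\|z_e\|^2\le2\tau^{-2}\mathbb EZ_e^2$. Each map $e\mapsto e_i$ is a bijection from $\pi$ to $\pi'$. So Lemma 4.1(c) and (4.1) give
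$$\sum_{e\in\pi}\mathbb EZ_e^2\le\langle P_B,V_\pi\rangle+16\Delta+3\langle P_A,V_{\pi'}\rangle+3K_0\Delta,$$
which proves the lemma.

**Proof of claim (4.2).** Suppose that $T_e$ holds and $Z_e<\tau\ell$. For each $i$,
$$\|c_i\|\ge\|P_Az_e\|-\|P_Az_{e_i}\|\ge\ell-2\tau\ell\ge\ell/2.$$
Consequently $m:=\max\{|\xi'^\top a|,|\xi'^\top b|\}\ge\frac12|\xi'^\top c_3|\ge\ell/40$. Assume that $m=|\xi'^\top b|$. The other case is symmetric, with $e_2$ in place of $e_1$.

Put $r=4\tau\ell/m\le160\tau$. For $r\le|\theta|\le2r$, three estimates hold:

- $u_\theta^\top b$ has the sign of $\theta\,\xi'^\top b$, and its modulus is at least $mr/2-\tau\ell=\tau\ell$.
- $|u_\theta^\top a|\le\tau\ell+2rm=9\tau\ell$.
- $u_\theta^\top c_1$ has the sign of $\xi^\top c_1$, and its modulus is at least $(\frac1{10}\cos\theta-10|\theta|)\|c_1\|\ge\ell/40$.

By the last two, $u_\theta^\top(c_1-a)$ has the sign of $\xi^\top c_1$ and modulus at least $\ell/50$. On one of the intervals $[r,2r]$ and $[-2r,-r]$, this sign agrees with that of $u_\theta^\top b$. On that interval Lemma 4.1(b) gives
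$$D_{u_\theta}(e_1)+D_{u_\theta}(e_3)\ge\big(u_\theta^\top(c_1-a)\big)\big(u_\theta^\top b\big)\ge\tau\ell^2/50.$$
Take square roots and average over $[-2r,2r]$. We obtain
$$2Z_e\ge R(e_1)+R(e_3)\ge\tfrac14\ell\sqrt{\tau/50}>2\tau\ell,$$
a contradiction. $\square$

### 4.2 Main results

For a subspace $S$, let $\bar f(S)$ be $\dim S$ times the average of $f$ over the lines in $S$. Thus $\bar f(S)$ is the normalized squared sliced Wasserstein distance between the projections onto $S$.

**Theorem 4.3.** *Let $f$ be any objective. Let $S=A\oplus B$ be an orthogonal sum of nonzero subspaces, and let $A',B'\subseteq S^\perp$ be subspaces. With the absolute constant $K$ of Lemma 4.2,*
$$
\begin{aligned}
\frac{f(S)}K\ \le\ &\Big[\tfrac12f(S\oplus A')+\tfrac12f(S\oplus B')-\bar f(S)\Big]\\
&+\big[f(S\oplus B')-f(A\oplus B')\big]+\big[f(S\oplus A')-f(B\oplus A')\big].
\end{aligned}\tag{4.3}
$$
*For every sufficiently large $d$, some function $g(E)=\min\{\langle P_E,V_1\rangle,\langle P_E,V_2\rangle\}$ with $V_1,V_2\succeq0$ violates (4.3). This function satisfies all frame inequalities, and it is attainable on $\mathcal G_1$ and on $\mathcal G_{\ge2}$ separately. It is not attainable on $\mathcal G$.*

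*Proof.* Inequality (4.3) is homogeneous and is preserved by uniform limits. We may therefore assume that $\mu,\nu$ are counting measures on $n$ points each. Choose optimal matchings $\pi$ for $S\oplus B'$ and $\pi'$ for $S\oplus A'$. Then
$$f(S)\le\langle P_S,V_\pi\rangle\le f(S\oplus B'),\qquad\langle P_S,V_{\pi'}\rangle\le f(S\oplus A').$$
Moreover,
$$\langle P_B,V_\pi\rangle=f(S\oplus B')-\langle P_{A\oplus B'},V_\pi\rangle\le f(S\oplus B')-f(A\oplus B'),$$
and likewise $\langle P_A,V_{\pi'}\rangle\le f(S\oplus A')-f(B\oplus A')$. Apply Lemma 4.2 to the points projected onto $S$. Since $\mathbb E\varphi(\xi)=\bar f(S)$, this gives (4.3).

For the second statement, take an integer $p>K^2$ and $d\ge2p+2$. Choose mutually orthogonal $A,B,A',B'$ of dimensions $p,p,1,1$, and set
$$V_1=P_A+pP_{A'},\qquad V_2=P_B+pP_{B'}.$$
Then $g=p$ on each of $S$, $S\oplus A'$, $S\oplus B'$, $A\oplus B'$ and $B\oplus A'$. For independent $\chi_p^2$ variables $X,Y$,
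$$\bar g(S)=\mathbb E\min\{X,Y\}=p-\tfrac12\mathbb E|X-Y|\ge p-\sqrt p.$$
So (4.3) would imply $p\le K\sqrt p$, which is false. The remaining assertions follow from Section 2.2 and Theorem 3.5. $\square$

**Remark 4.4.** Each bracket in (4.3) is nonnegative by the frame inequalities. The theorem says that the three brackets cannot all be small relative to $f(S)$. If the normalized average over lines is replaced by the normalized average over planes, the inequality fails for every absolute constant, by Lemma 3.3 and the same example.

## 5 Profiles meet Signed Measures

Uniform approximation cannot produce an exact flat stretch followed by a jump, so the profile needs a different construction. We use signed measures all of whose proper projections are nonnegative, a property familiar from Wigner functions. Their negative parts become visible only when the projection dimension is large enough.

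### 5.1 Technical lemmas

For a signed measure $\sigma$ on $\mathbb R^j$, define two positive measures of equal mass on $\mathbb R\times\mathbb R^j$:
$$\mu[\sigma]=\delta_1\otimes\sigma_++\delta_0\otimes\sigma_-,\qquad\nu[\sigma]=\delta_1\otimes\sigma_-+\delta_0\otimes\sigma_+.$$
We write points as $(h,x)$ and call $h$ the height.

**Lemma 5.1.** *For $j\ge1$ and $\delta>0$, there are a compactly supported signed measure $\sigma$ on $\mathbb R^j$ and $c_0>0$ with the following properties.*

*(a) We have $\sigma_-(\mathbb R^j)=1/2$ and $0\le\sigma(\mathbb R^j)\le\delta$. The supports of $\sigma_+$ and $\sigma_-$ are at distance at least $1$.*

*(b) The image of $\sigma$ under every non-injective linear map is nonnegative.*

*(c) For every unit vector $v$, every $\gamma\in[1/2,1]$ and every $|c|\le c_0$, some coupling of $\mu[\sigma]$ and $\nu[\sigma]$ satisfies $x-x'\in\mathbb Rv$ and*
$$\int\big(\gamma(h-h')+c\,v^\top(x-x')\big)^2\,d\pi\le\sigma(\mathbb R^j).$$

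*Proof.* Let $\zeta=1/(4N)$. Let $s$ equal $1$ on $[4i\zeta,(4i+1)\zeta]$ and $-1$ on $[(4i+2)\zeta,(4i+3)\zeta]$ for $0\le i<N$, and let it vanish elsewhere. Its integral over any interval has modulus at most $\zeta$. Along a line at distance $r$ from the origin,
$$\Big|\int_{\mathbb R}s(r^2+t^2)\,dt\Big|=\Big|\int_{r^2}^\infty\frac{s(y)}{\sqrt{y-r^2}}\,dy\Big|\le2\sqrt\zeta+\sqrt\zeta=:\beta.$$
Here we split the integral at $r^2+\zeta$ and apply the second mean value theorem to the tail. Consider the radial density
$$\sigma(x)=s(\|x\|^2)+\beta\,\mathbf 1\{2\le\|x\|\le3\}.$$

Parametrize a line by arclength $t$ from its point nearest the origin, and let $p,q$ be the integrals of $\sigma_+,\sigma_-$ along it. If $q>0$, the line meets the unit ball. It then crosses the outer shell in two segments of length at least $1$, both in $\{|t|\ge1\}$. Hence $p-q\ge\beta$, $\int_{t\ge1}\sigma_+\ge\beta$ and $p\le2+6\beta$. With $\kappa=\beta/(2+6\beta)$, every line with $q>0$ therefore satisfies
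$$p\ge(1+\kappa)q,\qquad\int_{t\ge1}\sigma_+\ge\kappa p.\tag{5.1}$$
In particular all line integrals are nonnegative, and Fubini's theorem gives (b).

As $N\to\infty$, the total mass of $\sigma$ is $O(\beta)$, while the mass of $\sigma_-$ tends to a quarter of the volume of the unit ball. Fix $N$ large. The supports of $\sigma_\pm$ are disjoint compact sets, so multiplying by a constant and dilating by a factor at least $1$ gives (a). These operations preserve (b) and (5.1). Let $L$ be the diameter of the resulting support.

For (c), we may assume $c\ge0$. We build the coupling separately on each line parallel to $v$, with $t=v^\top x$. If $q=0$, move all mass vertically, at cost $\gamma^2p\le p$. Otherwise put $\sigma'=(1+\kappa)(q/p)\sigma_+$, and let $\omega$ be the multiple of $\sigma_+\mathbf 1_{t\ge1}$ with mass $\kappa q$. By (5.1), $\omega\le\sigma'\le\sigma_+$, and $\sigma'$ is even in $t$. Use three kinds of moves:

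- Move $\sigma_+-\sigma'$ vertically from height $1$ to height $0$.
- Move mass from $(1,-t)$ to $(0,t)$, with $t$ distributed according to $\omega$.
- At each height, a mass $q$ of $\sigma'$ remains. Couple it with $\sigma_-$ at that height by the normalized product coupling.

Since $1\le t\le L/2$ on the support of $\omega$, the cost is at most
$$\gamma^2(p-q-\kappa q)+\kappa q(\gamma^2-4\gamma c+c^2L^2)+2qc^2L^2\le p-q-2\kappa qc+3qc^2L^2.$$
This is at most $p-q$ when $c\le c_0:=2\kappa/(3L^2)$. Integrating over the lines proves (c). $\square$

The next lemma shows that a dense background common to both measures makes transport cheap.

**Lemma 5.2.** *Given $m,R_0,\epsilon>0$, there is $M$ with the following property. Let $\alpha,\alpha'$ have equal mass at most $m$ and be supported in the ball of radius $R_0$ in $\mathbb R^k$, where $k\le d$. If a finite measure $\rho$ has density at least $M$ on the concentric ball of radius $R_0+1$, then $\mathcal W_2^2(\alpha+\rho,\alpha'+\rho)\le\epsilon$.*

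*Proof.* Let $X,Y$ have the normalized laws of $\alpha,\alpha'$. Let $Z$ be independent of them and uniform on a ball $B_r$ with $r\le1$. Put $W_i=X+\frac iN(Y-X)+Z$ for $0\le i\le N$, and let $\lambda_i$ be the law of $W_i$ multiplied by the common mass.

The consecutive pairs in the chain $X,W_0,\dots,W_N,Y$ together couple $\alpha+\sum_i\lambda_i$ with $\alpha'+\sum_i\lambda_i$. The cost is at most $m(2r^2+4R_0^2/N)$, which is below $\epsilon$ for suitable $r,N$. If $M\ge(N+1)m/\operatorname{vol}(B_r)$, then $\sum_i\lambda_i\le\rho$, and the rest of $\rho$ can stay in place. $\square$

### 5.2 Main results

**Theorem 5.3.** *A vector $a\in\mathbb R^d$ is the profile of a pair of probability measures on $\mathbb R^d$ if and only if $a=0$ or $0<a_1\le\dots\le a_d$. The measures can be chosen with compact support.*

*Proof.* Profiles are nondecreasing by (1.1), and $a_1=0$ forces $\mu=\nu$ by the Cramér–Wold theorem. The converse is trivial when $a=0$ or $d=1$, so assume otherwise.

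*Construction.* Use an orthonormal basis $e_0,\dots,e_{d-1}$, where $e_0$ measures height. Put $H_j=\operatorname{span}(e_1,\dots,e_j)$ and $H_0=\{0\}$. For $1\le j<d$, let $\sigma_j$ be the measure on $H_j$ given by Lemma 5.1 with $\delta=a_1/a_d$. Let $\sigma_0$ be a unit mass at the origin. Translate $\sigma_1,\dots,\sigma_{d-1}$ along $e_1$ so that the $e_1$-coordinates of all $d$ supports are mutually at distance at least $1$. Write $m_j$ for the total mass of $\sigma_j$.

For $w\in[0,\infty)^d$, define
$$\sigma^w=\sum_{j=0}^{d-1}w_j\sigma_j,\qquad b_k(w)=\sum_{j=0}^{d-1}w_jm_j+\sum_{j=1}^{k-1}w_j.$$
The linear map $b$ is invertible. We have $b(w^*)=a$ for
$$w_j^*=a_{j+1}-a_j\quad(j\ge1),\qquad w_0^*=a_1-\sum_{j\ge1}w_j^*m_j>0.$$
Let $\rho$ be $M$ times $(d-1)$-dimensional Lebesgue measure on the disc $\{h=2,\ \|x\|\le R\}$, and set
$$\mu_w=\mu[\sigma^w]+\rho,\qquad\nu_w=\nu[\sigma^w]+\rho.$$
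Fix a bounded neighborhood $\mathcal U$ of $w^*$ in $[0,\infty)^d$ on which $b_1\ge a_1/2$. We show that, for suitable $R$ and $M$,
$$\mathcal P_k^2(\mu_w,\nu_w)=b_k(w)\qquad\text{for all }k\text{ and all }w\in\mathcal U.\tag{5.2}$$

*Lower bound.* Take $E=\mathbb Re_0\oplus H_{k-1}$. Let $Q_-$ be the union of the supports of $(\sigma_j)_-$ for $1\le j<k$. Let $Q_+$ be the projection onto $H_{k-1}$ of the supports of all the other parts $(\sigma_j)_\pm$. Either $k=1$ and $Q_-$ is empty, or $e_1\in H_{k-1}$ and $\operatorname{dist}(Q_+,Q_-)\ge1$.

On the projected supports, let $\chi$ be the indicator of $(\{1\}\times Q_+)\cup(\{0\}\times Q_-)$. Points with different values of $\chi$ are at distance at least $1$. Writing $\tilde\sigma$ for the projection of $\sigma^w$ onto $H_{k-1}$, we get
$$f(E)\ge\int\chi\circ P_E\,d(\mu_w-\nu_w)=\tilde\sigma(Q_+)-\tilde\sigma(Q_-)=b_k(w).$$

*Upper bound when $E$ nearly contains $e_0$.* Choose $\theta_0>0$ such that $\cos\theta_0\ge1/2$ and $\sin\theta_0$ is below all the constants $c_0$ of Lemma 5.1. Let $E\in\mathcal G_k$ make an angle $\theta\le\theta_0$ with $e_0$. Write $E=\mathbb Ru\oplus H$ orthogonally, where $u=P_Ee_0/\|P_Ee_0\|$. Then $H\perp e_0$ and $\dim H=k-1$.

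Leave $\rho$ in place and transport each pair $(\mu[\sigma_j],\nu[\sigma_j])$ separately. Vertical transport costs at most $m_0$ for $j=0$, and at most $m_j+1$ for $1\le j<k$. For $j\ge k$ there is a unit vector $v\in H_j\cap H^\perp$, and
$$\|P_E(he_0+tv)\|=|h\cos\theta+t\,u^\top v|,\qquad|u^\top v|\le\sin\theta.$$
Lemma 5.1(c) bounds the cost of this pair by $m_j$. Summing with weights $w_j$ gives $f(E)\le b_k(w)$.

*Upper bound for all other $E$.* If $\theta>\theta_0$, then $P_E:e_0^\perp\to E$ is onto and its $k$ singular values lie in $[\sin\theta_0,1]$. For large $R$, the measure $P_{E\#}\rho$ therefore has density at least $M$ on the ball of radius $\frac R2\sin\theta_0$ about $2P_Ee_0$. Let $R_0$ bound the norms of all points in the supports of the $\mu[\sigma_j]$ and $\nu[\sigma_j]$, and take $\frac R2\sin\theta_0\ge R_0+3$. By Lemma 5.2, one large $M$ gives $f(E)\le a_1/2\le b_k(w)$ for all such $E$ and all $w\in\mathcal U$.

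This proves (5.2). Take $w=w^*$ and normalize the mass as in Section 2.1. $\square$

For the measures usually met in applications, there is exactly one further constraint.

**Theorem 5.4.** *For a nonzero $a\in\mathbb R^d$, the following are equivalent.*

1. *The vector $a$ is the profile of a pair in which at least one measure is purely atomic or absolutely continuous.*
2. *For some $1\le r\le d$, we have $0<a_1<\dots<a_r=\dots=a_d$.*
3. *The vector $a$ is the profile of two finitely supported probability measures.*
4. *The vector $a$ is the profile of two probability measures with bounded, compactly supported densities.*

*Proof.* Each of statements 3 and 4 implies statement 1.

*Statement 1 implies statement 2.* Suppose that $\mathcal P_k=\mathcal P_{k+1}$, and let $E\in\mathcal G_k$ be optimal. It suffices to prove $\mathcal W_2^2(\mu,\nu)\le f(E)$. For a unit vector $v\perp E$, let $\pi_v$ be an optimal plan for $E\oplus\mathbb Rv$. Then
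$$f(E)\ge\langle P_E,V_{\pi_v}\rangle+v^\top V_{\pi_v}v.$$
So $\pi_v$ is optimal for $E$, and $v^\top x=v^\top y$ holds $\pi_v$-almost surely.

Suppose that $\mu$ is purely atomic. By the Cramér–Wold theorem, $\mu$ and $\nu$ have the same projection onto $E^\perp$, and it is concentrated on a countable set. Choose $v$ so that $x\mapsto v^\top x$ is injective on that set. Then $\pi_v$ has no displacement in $E^\perp$, and its full cost is $f(E)$.

Suppose instead that $\mu$ is absolutely continuous. By Brenier's [1991] theorem, the optimal plan between the projections onto $E$ is unique and is induced by a map $T$. For $X\sim\mu$ and $Y\sim\nu$, the pairs $(T(P_EX),v^\top X)$ and $(P_EY,v^\top Y)$ thus have the same law for every $v\perp E$. By the Cramér–Wold theorem, $T(P_EX)+P_{E^\perp}X$ has law $\nu$. This coupling has full cost $f(E)$.

*Statement 2 implies statements 3 and 4.* If $r=1$, use a measure and a translate of it. Next suppose that $r=d\ge2$. Then all coordinates of $w^*$ are positive, so some closed ball $\mathcal B$ about $a$ has $b^{-1}(\mathcal B)\subseteq\mathcal U$.

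Let $J_\epsilon$ be either rounding to the grid $\epsilon\mathbb Z^d$ or convolution with the uniform law on $[0,\epsilon]^d$. For $a'\in\mathcal B$, let $\Phi_\epsilon(a')$ be the profile of $(J_\epsilon\mu_w,J_\epsilon\nu_w)$, where $w=b^{-1}(a')$. These measures have uniformly bounded supports and vary continuously in total variation, so $\Phi_\epsilon$ is continuous. By (2.2) and (5.2), it converges uniformly to the identity as $\epsilon\to0$. For small $\epsilon$, the map $a'\mapsto a+a'-\Phi_\epsilon(a')$ sends $\mathcal B$ into itself. Brouwer's fixed point theorem gives $a'$ with $\Phi_\epsilon(a')=a$.

Finally, for $1<r<d$, realize $(a_1,\dots,a_r)$ in $\mathbb R^r$. Take the product of both measures with a point mass, or with the uniform law on a cube, in $\mathbb R^{d-r}$. For $z\in\mathbb R^r$ and $E'=P_{\mathbb R^r}E$, we have $\|P_Ez\|\le\|P_{E'}z\|$. Plans that fix the added coordinates therefore give $\mathcal P_k^2\le a_{\min\{k,r\}}$. Subspaces contained in $\mathbb R^r$, or containing it, give equality. $\square$

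**Remark 5.5.** These theorems bear on the practice of choosing $k$ where the profile flattens. For discrete data, an exactly flat step of the globally optimal values certifies that the whole Wasserstein distance has been captured. A nearly flat step certifies nothing without further information about the measures. Any number of arbitrarily small increments can be followed by an arbitrarily large one.

## 6 Conclusion

We have studied which objectives and which profiles arise in the PRW problem. The frame inequalities describe the objectives on subspaces of dimension at least two, up to uniform approximation, and there is no constraint beyond continuity and nonnegativity in a single dimension $k<d$. Lines satisfy the additional inequality (4.3). The profiles are determined exactly for general, discrete and absolutely continuous measures.

We have not described the full cone $\mathcal F$, in which lines and larger subspaces appear together. Our constant $K$ is large, so the smallest dimension in which the frame inequalities are incomplete is also unknown. Finally, (4.3) averages over a continuum of lines, and we do not know whether the frame inequalities can be incomplete on a finite family of subspaces.
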